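# Half of log E Bits per Coordinate: A Sharp Uplink Threshold for E Local Steps with One-Time Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

After $E$ local sign steps, a FedLion client [1] uploads its model update with $\log_2(2E+1)$ bits per coordinate. We determine, to leading order, how far this number can be reduced for smooth nonconvex objectives when each client takes part once. Let $K=D\bar L/\varepsilon^2$, where $D$ is the initial gap, $\bar L$ is the sum of the coordinate-wise smoothness constants, and $\varepsilon$ is the target $\ell_1$ gradient norm. Under FedLion's heterogeneity condition, and with minibatch noise at most $\varepsilon/12$, a total of $O(\lceil K/E\rceil)$ messages of $\lceil\frac12\log_2E\rceil$ bits per coordinate suffices for the clients to visit an $\varepsilon$-stationary point. Our main result is that the constant $\frac12$ is sharp. Fix any positive heterogeneity level and any $\delta>0$. For large $E$, $K/E$ and dimension, every protocol limited to $(\frac12-\delta)\log_2E$ bits per coordinate needs $E^{\Omega(\delta)}K/E$ messages. This holds for exact gradients, arbitrary encodings and a free downlink. Identical clients with exact gradients, by contrast, lose only a factor $O(\log E)$ even at one bit per coordinate.

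## 1. Introduction

### 1.1 Local Steps in Federated Learning

This paper concerns the uplink cost of Federated Learning (FL) [2], in which a server and $N$ clients solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

Only client $i$ can evaluate $f_i$. We consider the cross-device regime, where the population is large and no client is used twice.

Communication can be saved by taking many local steps per message, or by making each message short. FedLion [1] does both. Its local steps are sign vectors, so their sum lies in $\{-E,\dots,E\}^d$ and costs $\log_2(2E+1)$ bits per coordinate, in addition to a momentum vector. Histograms in [1, Section 3.4] suggest that coding could shorten the message in practice. We ask how short it can be in the worst case before the $E$-fold benefit of local steps is lost.

### 1.2 Limits on Compression for Federated Learning

Unbiased rounding of gradients and local updates is well established through QSGD [4] and FedPAQ [5]. The nonconvex lower bounds in [6, 7, 8] treat zero-respecting algorithms whose messages pass through a compressor from a given class. The closest of them, by Tyurin [8], already covers identical clients, but concerns random sparsification. Lower bounds for general encodings are known for convex problems [9, 10]. In particular, Mayekar and Tyagi [10] study the precision per gradient needed to retain the unquantized rate. Query lower bounds for $\ell_1$ stationarity appear in [11]. To our knowledge, no earlier result shows that message precision must grow with the number of local steps.

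We show that the required precision is $(\frac12+o(1))\log_2E$ bits per coordinate. FedLion's model update can therefore be halved, and any further constant-factor reduction costs a polynomial factor in the number of messages. The upper bound is a short application of unbiased rounding. The lower bound is the main contribution.

Our hard instance borrows several tools:

- the randomly embedded chain of Carmon et al. [12], in a one-sided form similar to [8];
- the smoothed progress indicator of Arjevani et al. [13];
- the idea of a hidden valley cut into a slope that leads back to its entrance, as in Vavasis [14].

That small oracle errors obstruct reproducibility is the theme of [15]. The new ingredient is a valley along which each client can advance only in a private direction, although all clients have nearly equal gradients everywhere.

## 2. A Sharp Threshold for Uplink Precision

### 2.1 Rounding the Integer-Valued Update

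A *protocol* consists of $T$ *sessions*. In each session the server picks an unused client, possibly depending on earlier messages. The client receives all earlier messages and the shared randomness. It makes at most $E$ adaptive queries to its oracle and returns an arbitrary string of $bd$ bits. A round with $n$ parallel clients counts as $n$ sessions.

The protocol *succeeds* if the smallest value of $\|\nabla f\|_1$ over all query points has expectation at most $\varepsilon$. As in the guarantee of [1], the good point need not be known to the server.

Algorithm 1 is FedLion with one client per round, no momentum, and a rounding step. We set $\mathrm{Sign}(0)=1$.

**Algorithm 1** (local sign steps with a $b$-bit uplink). Let $E'=\min\{E,4^b\}$. For $t=1,\dots,T$:

1. A new client sets $x_{t,0}=x_{t-1}$.
2. For $s=1,\dots,E'$, it computes a minibatch gradient $g_{t,s}$ at $x_{t,s-1}$ and sets $x_{t,s}=x_{t,s-1}-\gamma\,\mathrm{Sign}(g_{t,s})$.
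3. It rounds each entry of $\Delta_t=\sum_s\mathrm{Sign}(g_{t,s})$, without bias, to one of its two neighbours among $2^b$ equally spaced points from $-E'$ to $E'$. It uploads the result $\hat\Delta_t$.
4. The server sets $x_t=x_{t-1}-\gamma\hat\Delta_t$.

### 2.2 Convergence Analysis and Lower Bound

We write $v(j)$ for the $j$-th entry of a vector $v$.

**Assumption 1.**

- **A.1** Minibatch gradients are unbiased, with variance at most $\sigma_j^2$ in coordinate $j$.
- **A.2** For all $i,x,y$, we have $\big|f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)\big|\le\frac12\sum_jL_j(y(j)-x(j))^2$.
- **A.3** $f(x_0)-\inf f\le D$.
- **A.4** For all $i,x$, we have $\|\nabla f_i(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1$, where $\alpha\le\frac13$.

These follow [1], with one clarification. The smoothness inequality printed there does not involve the distance between $x$ and $y$. We use the coordinate-wise condition of [3], to which [1] refers. Put $\bar L=\sum_jL_j$, $\bar\sigma=\sum_j\sigma_j$ and $K=D\bar L/\varepsilon^2$.

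**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\gamma=\sqrt{D/(\bar LTE')}$ satisfies*

$$\frac1{TE'}\sum_{t,s}\mathbb E\|\nabla f(x_{t,s-1})\|_1\le\frac1{1-2\alpha}\left(4\sqrt{\frac{D\bar L}{TE'}}+2\bar\sigma\right).$$

*If $\bar\sigma\le\varepsilon/12$, it succeeds with $T=\lceil576K/\min\{E,4^b\}\rceil$.*

*Proof.* For scalars, $v\,\mathrm{Sign}(g)\ge|v|-2|g-v|$. By A.1, A.2 and A.4, a local step therefore decreases $f$ in expectation by at least $\gamma((1-2\alpha)\|\nabla f\|_1-2\bar\sigma)-\gamma^2\bar L/2$.

The rounding error has mean zero and entrywise variance at most $E'^2/(2^b-1)^2\le4E'$. By A.2, it raises $f$ in expectation by at most $2\gamma^2\bar LE'$. Sum over all steps and use A.3. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le\frac13$, and let $b,w,E$ be positive integers such that*

$$E\ge4^b\,(2wb/\alpha)^C,\qquad K\ge CE. \tag{1}$$

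*For every sufficiently large $d$, there are $L_1,\dots,L_d$ with sum $\bar L$ for which the following holds. For every protocol with*

$$T\le\frac{wK}{CE}$$

*sessions and $N\ge T$ clients, there are objectives satisfying Assumption 1 on which, with probability at least $3/4$, every query point has $\|\nabla f\|_1\ge2\varepsilon$. The oracles return exact function values and gradients.*

Fix $\alpha>0$ and $\delta>0$. If $b\le(\frac12-\delta)\log_2E$ and $E$ is large, the first condition in (1) holds with $w=\lfloor E^{\delta/C}\rfloor$. Success then requires $\Omega(E^{\delta/C}K/E)$ sessions. Theorem 1 needs only $O(K/E)$ sessions once $b\ge\frac12\log_2E$, so the threshold is sharp.

Two hypotheses of Theorem 2 are essential.

- **Positive heterogeneity.** If $\alpha=0$ and gradients are exact, several clients can compute the same $\hat\Delta_t$ at $\lceil\frac12\log_2E\rceil$ bits and each send a part of it. Then $O(K\log(E)/E)$ sessions suffice even for $b=1$.
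- **One-time participation.** A client that is allowed to return can split its own message in the same way.

Sections 3 and 4 prove Theorem 2.

## 3. The Hard Instance

The instance is a sequence of $S$ *rooms*, each of depth $O(E)$. A room contains a valley with $J$ directions, called *lanes*, and each client is assigned one lane.

- *Barriers* along each lane can be crossed only with keys.
- *Selectors* show a client the keys of its own lane only.
- A *payload* must stay near a lane-dependent random position for the point to remain in the valley. Describing that position takes more than $bd$ bits.
- A *clock* at the end of each lane takes more than $E$ queries to finish.

A client can therefore reach its own clock, but can neither finish it nor hand it over.

### 3.1 Settings

From here on, $C$ and the constants in $O(\cdot)$ are absolute and may change between occurrences. For sufficiently large absolute constants $C_1$ and then $C_2$, set

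$$J=16w^2,\quad \kappa=\frac{\alpha}{C_1J^3},\quad m=\Big\lceil\frac{C_2w^2b^2J}{\kappa^2}\Big\rceil,\quad \nu=m^{-8},\quad r=\frac{2^{-b}}{24J}.$$

Then $J$, $1/\kappa$ and $\log(1/r)$ are at most $m$, and $m\le(2wb/\alpha)^{O(1)}$. The notation $o(1)$ refers to $d\to\infty$ with the other parameters fixed. It is uniform over points and protocols.

Let $\zeta(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies

$$\zeta(1-\zeta)\le\zeta'\le6\sqrt{1-\zeta}. \tag{2}$$

Define five functions that vanish at $0$ by

$$\phi'(u)=\zeta(3-|u|),\qquad W'(u)=\zeta(u-1)-\zeta(-u-1),\qquad \Gamma'(u)=-\zeta(-u-1),$$
$$V'(u)=\zeta(u-m-2)-\zeta(-u),\qquad U'(u)=\zeta(2u-1)\zeta(5-u).$$

Thus $\phi(u)=u$ on $[-2,2]$, $|\phi|\le3$, $0\le U\le5$, and $W,\Gamma,V\ge0$. Functions and products act entrywise on vectors, and $\langle v\rangle$ is the average of the entries of $v$. We often use the fact that a nonnegative $C^1$ function has zero gradient wherever it vanishes.

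**Coordinates.** We take $x_0=0$ and write

$$x=(\nu Ec,\ \nu Ey,\ \nu Es_0,\dots,\nu Es_J,\ \nu^2Ez_1,\dots,\nu^2Ez_J,\ \xi). \tag{3}$$

Here $c\in\mathbb R^J$ gives the position in each lane. Each of $s_k,z_l,\xi$ has $d_0=\lfloor d/(4b(J+1))\rfloor$ entries. The payload $y$ has the remaining $d_1\ge d-d/(2b)-J$ entries.

**Features.** Let $R=d^{1/4}$. A *feature* is a function $F=\langle\chi_FR\phi(\xi/R)\rangle$ with its own independent uniform pattern $\chi_F\in\{\pm1\}^{d_0}$. Room $q$ has an exit feature, written $\sqrt E\,e_q$, and clock features $\tau_{l,n}$ for $1\le l\le J$ and $1\le n\le8E$.

### 3.2 One Room

Rooms use independent random data, so we omit the index $q$ where possible.

**Barriers and payload.** For $1\le l\le J$ and $1\le t\le m$, independently draw a uniform key $u_{l,t}\in\{\pm1\}^{d_0}$ and a uniform point $p_{l,t}\in[-1,1]^{d_1}$. Put $p_{l,0}=0$.

For $c_l\in[t,t+1)$ with $1\le t\le m$, write $u=7(c_l-t)$ and define

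$$\mu_l=\zeta(u-1)\zeta(6-u),\qquad \mu_l^+=\zeta(u)\zeta(7-u),\qquad \mu_l^-=\zeta(u-3)\zeta(7-u),$$
$$P_l=p_{l,t-1}+\zeta(u-3)(p_{l,t}-p_{l,t-1}),\qquad a_l=\langle u_{l,t}\phi(z_l)\rangle.$$

For other $c_l$, set $\mu_l=\mu_l^\pm=a_l=0$ and extend $P_l$ continuously by constants. The valley is described by

$$Q=\frac1{r^2}\Big\langle\Big(\phi(y)-\frac1J\sum_lP_l\Big)^2\Big\rangle,\qquad M_l=\zeta(2-4a_l),$$
$$g=\zeta(2-Q),\qquad G=g\prod_l(1-\mu_lM_l).$$

The quantity $M_l$ indicates a missing key, and $G$ indicates the valley.

**Selectors.** For $k=0,\dots,J$, the unit grid shifted by $\frac k{J+1}(1,\dots,1)$ cuts $\mathbb R^J$ into open cubes, called *$k$-cells*. Keep the finitely many cells that meet $[-1,m+3]^J$. On these cells put

$$\lambda_k=\prod_l\zeta\Big(2(J+1)\,\mathrm{dist}\big(c_l,\mathbb Z+\tfrac k{J+1}\big)\Big),$$

and put $\lambda_k=0$ elsewhere. For each $l$, the $l$-th factor is below $1$ for at most one $k$. Hence every $c\in[-1,m+3]^J$ has $\lambda_k=1$ for some $k$.

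Independently for each cell, draw a uniform vector in $\{\pm1\}^{d_0}$. Make $J$ copies $v_1,\dots,v_J$, flipping each entry of each copy independently with probability $\kappa$. Using the $k$-cell that contains $c$, define

$$A_{k,l}=\langle v_l\phi(s_k)\rangle,\qquad \pi_{k,l}=\zeta(8A_{k,l}-1)\prod_{l'\ne l}\zeta\Big(1+\frac{6(A_{k,l}-A_{k,l'})}{\kappa}\Big).$$

These quantities will always be multiplied by $\lambda_k$.

**Clocks.** With the convention $\tau_{l,0}=2$, let

$$Z_l=\sum_{n=1}^{8E}\zeta(\tau_{l,n-1}-1)\,(3+\phi(\tau_{l,n})),\qquad \theta=\frac1{20E}\sum_l\zeta(c_l-m-1)Z_l,$$
$$\omega=\phi(\theta)+\zeta(\theta-1)(3+\phi(e_q)).$$

The function $\omega$ is bounded, nonnegative, and nondecreasing in every feature and every $c_l$.

**The room function.** Put $\rho=\frac1J\sum_l\phi(c_l/m)$ and $\eta=\prod_l\zeta(1-c_l)$. A client with lane $j$ sees

$$\Phi^j=\rho-GH+m^{-5}\eta\log(1+Q)-\nu\sum_k\lambda_kA_{k,j}-\nu^2\sum_{k,l}\lambda_k\pi_{k,l}\,\mu_l^+a_l, \tag{4}$$

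where

$$H=8+2\rho+\omega+\nu^2m^5\sum_l\mu_l^-a_l .$$

We have $1\le H\le C$ and $|\Phi^j|\le C$. Only the fourth term of (4) depends on $j$.

### 3.3 Joining the Rooms

Give client $i$ an independent uniform lane $j(i,q)$ in each room $q=1,\dots,S$. With the convention $e_0=5$, let

$$\Theta_q=\zeta(e_{q-1}-3)\;\zeta\Big(1-\sum_{q'\ge q}(e_{q'}-1)_+^2\Big).$$

These functions have disjoint closed supports. Define

$$\Omega=\sum_lV(c_l)+r^{-2}\langle W(y)\rangle+\nu\sum_k\langle W(s_k)\rangle+\nu^2\sum_l\langle W(z_l)\rangle .$$

For a large absolute constant $C_0$, the objective of client $i$ is

$$f_i=E\Big[\sum_q\Big(\Theta_q\Phi_q^{j(i,q)}+\Gamma(e_q)-C_0U(e_q)\Big)+\Omega\Big]+\sum_\tau\Gamma(\tau)+\sqrt R\,\Big\langle\int_0^\xi\phi(u/R)\,du\Big\rangle, \tag{5}$$

where $\tau$ runs over all clock features.

Call the random data *regular* if $|\langle\chi_F\chi_{F'}\rangle|\le d^{-1/4}$ for distinct features, and $\langle|v_l-v_{l'}|\rangle\le4\kappa$ within every cell. The latter average has mean $4\kappa(1-\kappa)$ for $l\neq l'$. By Hoeffding's inequality, the data are regular with probability $1-o(1)$. For the rest of Section 3, the data are regular and $d$ is large.

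**Lemma 1.** *Under (1), each $f_i$ satisfies A.2 with nonrandom $L_j$ of sum $O(1)$. Also $f(0)-\inf f=O(ES)$.*

*Proof.* The gap bound follows from $|\Phi|\le C$ and $U\le5$, because the other terms are nonnegative and vanish at $0$.

Each $f_i$ has a locally Lipschitz gradient. Indeed, the multipliers of $a_l$ and $A_{k,l}$ vanish to second order where the patterns change. It thus suffices to bound second derivatives almost everywhere along lines.

First treat the vector $\mathbf F/\sqrt E$ of scaled features as a free Euclidean variable. In this variable, $\theta$ has a tridiagonal Hessian with bounded entries. Since $\theta\ge0$, its gradient is $O(\sqrt\theta)$. The function $\omega$ is constant in $\theta$ for $\theta\ge3$, so its first and second derivatives are $O(1)$. The same holds for $\Theta_q$, and at most one $\Theta_q$ is nonzero near any point.

Next measure $X=(c,y,s,z)$ by

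$$\|X\|^2=\sum_lc_l^2+\langle y^2\rangle+\sum_k\langle s_k^2\rangle+\sum_l\langle z_l^2\rangle .$$

The first and second derivatives of $Q$ are $O(\sqrt Q/r)$ and $O(r^{-2})$. Those of $g$ and $\log(1+Q)$ are therefore $O(r^{-1})$ and $O(r^{-2})$. Every other factor in (4) has first and second derivatives, including mixed ones, bounded by $m^{O(1)}$.

By the product rule, the second derivative of (5), without its last term, is at most

$$C\|\delta\mathbf F\|_2^2+E\,m^{O(1)}r^{-2}\|\delta X\|^2$$

in absolute value. By (3), the second summand contributes $m^{O(1)}4^b/E$ to $\sum_jL_j$. This is at most $1$ by (1).

Regularity gives $\|\delta\mathbf F\|_2^2\le2\langle\delta\xi^2\rangle$. The partial derivatives $\partial_Ff_i$ are bounded independently of $d$. Hence the curvature of $R\phi(\xi/R)$ and the last term of (5) add only $o(1)\langle\delta\xi^2\rangle$. So $L_j=C/d_0$ suffices on the block $\xi$. ∎

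### 3.4 No Stationary Point before the Last Exit

We first convert derivatives with respect to alignments and features into $\ell_1$ bounds.

**Lemma 2.**

*(a) If $v$ is a sign vector, $\beta\ge1$ and $\langle v\phi(z)\rangle\le\frac12$, then $\langle|W'(z)-\beta v\phi'(z)|\rangle\ge\frac18$.*

*(b) If a feature satisfies $F\le4\sqrt E$ and $\partial_Ff_i\le-a<0$, then $\|\nabla_\xi f_i\|_1\ge a/2-o(1)$.*

*Proof.* (a) Since $|\phi|\le3$, at least one eighth of the entries have $vz\le1$. At such an entry, $vW'(z)\le0$. Moreover, either $\phi'(z)=1$ or $vW'(z)=-1$. Thus $v(W'(z)-\beta v\phi'(z))\le-1$ there.

(b) We have

$$d_0\nabla_\xi f_i=\phi'(\xi/R)\sum_{F'}(\partial_{F'}f_i)\chi_{F'}+\sqrt R\,\phi(\xi/R).$$

The sum is bounded independently of $d$. Where $\phi'\ne1$, the last term has magnitude at least $2\sqrt R$. Replacing $\phi'$ by $1$ therefore at most doubles the magnitude of each entry. After this replacement, the average of the product with $\chi_F$ is $\partial_Ff_i+F/\sqrt R+o(1)\le-a+o(1)$. ∎

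**Lemma 3.** *If $e_q\in[1,4]$ for some $q\geq1$, then $\|\nabla f_i\|_1\ge\sqrt E/3$. If $e_S\le4$, then $\|\nabla f_i\|_1\ge1/100$.*

*Proof.* If $e_q\in[1,4]$, the derivative of the bracket in (5) with respect to $e_q$ is at most $C-C_0\le-1$. Lemma 2(b) gives the first claim.

Now suppose that no $e_q$ lies in $[1,4]$ and that $e_S<1$. Let $q-1$ be the last index with $e_{q-1}>4$. Near this point, $\Theta_q=1$ and the other $\Theta$'s vanish. Put $j=j(i,q)$ and $\Psi=\Phi_q^j+\Omega$. Suppose, for a contradiction, that $\|\nabla f_i\|_1<1/100$. By (3),

$$\|\nabla_c\Psi\|_1,\ \|\nabla_y\Psi\|_1,\ \|\nabla_{s_k}\Psi\|_1<\frac\nu{100},\qquad \|\nabla_{z_l}\Psi\|_1<\frac{\nu^2}{100}.$$

*Step 1: the payload.* Write $Y=\frac1J\sum_lP_l$. The derivative of $\Psi$ with respect to $Q$ is

$$\Psi_Q=H\zeta'(2-Q)\prod_l(1-\mu_lM_l)+\frac{m^{-5}\eta}{1+Q}\in[0,C].$$

We have $d_1r^2\nabla_y\Psi=2\Psi_Q(\phi(y)-Y)\phi'(y)+W'(y)$. The two terms never have opposite signs, since $|Y|\le1$. Also $|W'|=1$ wherever $\phi'\ne1$. Hence $\Psi_Q\langle|\phi(y)-Y|\rangle/r^2=O(\nu)$.

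It follows that $\Psi_QQ$ and $\Psi_Q\,\partial_{c_l}Q$ are $O(\nu)$. Using (2), we obtain

$$G(1-g)=O(\nu),\qquad \frac{\eta Q}{1+Q}=O(m^{-3}). \tag{6}$$

*Step 2: the lane positions.* Let $h=1/(Jm)\ge m^{-2}$. Let $G_l$ be $G$ without its $l$-th factor, and put $B_l=HG_lM_l\,\partial_{c_l}\mu_l$. Differentiating in $c_l$ gives

$$h\phi'(c_l/m)(1-2G)+V'(c_l)+B_l-G\,\partial_{c_l}\omega=O(m^{-4}). \tag{7}$$

The right side absorbs the following terms:

- $O(\nu)$ from $\partial_{c_l}\Psi$ and from $Q$;
- $O(m^{-5}\log(1/r))$ from $\eta$;
- $O(\nu J^2+\nu^2J^3)$ from the last two terms of (4);
- $O(\nu^2m^5)$ from the last term of $H$.

If $c_l\notin(-1,m+3)$, then $|V'|=1$ and $B_l=\partial_{c_l}\omega=0$, contradicting (7). So $c\in(-1,m+3)^J$, and $\phi'(c_l/m)=1$.

*Step 3: selectors and keys.* Choose $k$ with $\lambda_k=1$. Up to an error of average magnitude $O(\nu J^2/\kappa)$, the vector $d_0\nabla_{s_k}\Psi/\nu$ equals $W'(s_k)-v_j\phi'(s_k)$. Lemma 2(a) gives $A_{k,j}>\frac12$. A lane $l^*$ that maximizes $A_{k,l}$ therefore has $\pi_{k,l^*}=1$.

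If $c_l\in[t,t+1)$ with $1\le t\le m$, then $d_0\nabla_{z_l}\Psi/\nu^2=W'(z_l)-\beta_lu_{l,t}\phi'(z_l)$, where

$$\beta_l=4\nu^{-2}HG_l\mu_l\,\zeta'(2-4a_l)+m^5G\mu_l^-+\mu_l^+\sum_k\lambda_k\pi_{k,l}.$$

All three terms are nonnegative. By Lemma 2(a),

$$\beta_l\ge1\quad\Longrightarrow\quad M_l=0. \tag{8}$$

Since $\mu_l^+=1$ wherever $\partial_{c_l}\mu_l\ne0$, we get $B_{l^*}=0$.

*Step 4: $G\ge m^{-5}$.* Suppose otherwise. By (2), $|B_l|\le CG_l\sqrt{1-\mu_lM_l}\le C\sqrt G$. Also $\partial_{c_l}\omega=O(1)$. Equation (7) then gives $V'(c_l)=-h+O(m^{-5/2})<0$, so $c_l<0$ for every $l$.

Thus $\eta=1$ and every $\mu_l$ is zero. By (6), $Q\le1$. Hence $G=1$, a contradiction.

There are two consequences. First, $g=1-O(m^{-3})$ by (6). Second, every $B_l$ is nonnegative. Indeed, where $\partial_{c_l}\mu_l<0$ we have $\mu_l^-=1$, so (8) gives $M_l=0$.

*Step 5: $G>3/4$.* Suppose otherwise. Then $\prod_l(1-\mu_lM_l)\le4/5$, so some lane has $\mu_lM_l\ge1/(5J)$. For this lane, $c_l\in(1,m+1)$, and (7) reads

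$$0\le B_l=h(2G-1)+O(m^{-4}).$$

Hence $G\ge1/3$ and $B_l\le h$. In particular, $G_l\ge1/3$ and $\mu_lM_l\le2/3$.

Since $M_l>0$, (8) gives $\beta_l<1$. By (2), $\mu_lM_l(1-M_l)\le\nu^2$, so $M_l\ge0.9$. Therefore $1/(5J)\le\mu_l\le3/4$, and (2) gives $|\partial_{c_l}\mu_l|\ge1/(20J)$. It follows that $B_l>1/(100J)\ge h$, a contradiction.

*Step 6: the clock.* Apply (7) to $l^*$. Since $B_{l^*}=0$ and $G>3/4$, we get $V'(c_{l^*})>0$. Thus $c_{l^*}>m+2$.

If $\theta<2$, some $\tau_{l^*,n}$ is below $2$, since otherwise $Z_{l^*}\ge40E$. For the first such feature $\tau$,

$$\partial_\tau f_i\le-\tfrac3{80}\phi'(\tau)+\Gamma'(\tau)\le-\tfrac3{80}.$$

If $\theta\ge2$, the derivative with respect to the exit feature is at most $\sqrt E\,(-\frac34\phi'(e_q)+\Gamma'(e_q))\le-\frac34$, because $e_q<1$.

In both cases Lemma 2(b) gives $\|\nabla f_i\|_1>1/100$, the desired contradiction. ∎

**Lemma 4.** *Condition A.4 holds, and $\|\nabla f\|_1\ge1/200$ whenever $e_S\le4$.*

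*Proof.* For two clients,

$$f_i-f_{i'}=-\nu E\sum_q\Theta_q\sum_k\lambda_k\big(A_{k,j(i,q)}-A_{k,j(i',q)}\big).$$

This vanishes on $\{e_S>4\}$. By regularity, each difference of $A$'s is at most $12\kappa$ in magnitude, and its gradient in $s_k$ has $\ell_1$ norm at most $4\kappa$.

In the coordinates (3), the gradient of $f_i-f_{i'}$ therefore has norm $O(J\kappa)$ on the selectors and $O(J^3\kappa)$ on the lane positions. On $\xi$ it has norm $O(J\kappa\sqrt E)$, and it is zero there unless some $e_q\in[1,4]$.

By Lemma 3 and the choice of $C_1$, at every point

$$\|\nabla f_i-\nabla f_{i'}\|_1\le CJ^3\kappa\,\|\nabla f_i\|_1\le\tfrac\alpha2\|\nabla f_i\|_1 .$$

Averaging over $i'$ gives $\|\nabla f_i-\nabla f\|_1\le\frac\alpha2\|\nabla f_i\|_1$. Hence $\|\nabla f\|_1\ge\frac12\|\nabla f_i\|_1$, and both claims follow. ∎

## 4. What Short Messages Can Convey

Fix the randomness of the protocol. Probabilities now refer to the random instance, without conditioning on regularity.

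### 4.1 Lanes Remain Private

**Lemma 5.** *Fix all feature patterns and all data of rooms other than $q$. Run at most $w$ sessions from a state that is independent of the remaining data of room $q$. The first session may already be in progress. With probability at least $31/32-o(1)$:*

1. *the sessions have distinct lanes in room $q$;*
2. *every query with $G>0$ and $c_l>m+1$ is made by the session whose lane is $l$.*

*Proof.* Each session uses a new client, whose lane has not influenced the run so far. We may therefore assign independent uniform lanes to the sessions in advance. They are distinct except with probability $w^2/(2J)=1/32$. Fix distinct lanes.

*Step 1: what one session learns.* Consider a session with lane $j$. Disclose to it all payload points, the keys of lane $j$, and the vector $v_j$ of every cell. At each query, apply the following rules in order.

- **(i)** Test each undisclosed $k$-cell containing $c$. The test is *lucky* if $|A_{k,l}-(1-2\kappa)^2A_{k,j}|>\kappa/6$ for some $l\ne j$. In that case disclose all vectors of the cell. Also disclose every key $u_{l,t}$ for which $(t,t+1)$ meets the $l$-th side of the cell. There are at most two such keys per lane.
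- **(ii)** Test each undisclosed key $u_{l,t}$ with $c_l\in(t,t+1)$. The test is *lucky* if $a_l>1/4$. In that case disclose the key.
- **(iii)** If $G>0$ and $\mu_l^->0$, disclose the current key of lane $l$.

We check that the answer is determined by the disclosed data.

Consider an unlucky cell. If $A_{k,j}<1/9$, every $A_{k,l}$ is at most $1/8$. If $A_{k,j}\ge1/9$, then $A_{k,j}-A_{k,l}\ge\kappa/6$ for $l\ne j$, because $1-(1-2\kappa)^2\ge3\kappa$. In both cases $\pi_{k,j}=\zeta(8A_{k,j}-1)$ and $\pi_{k,l}=0$ for $l\ne j$, in value and in gradient.

An unlucky key has $M_l=1$ with zero gradient, so $G$ and $\nabla G$ are known after rule (ii). The only other occurrence of such a key is in $G\mu_l^-a_l$, which rule (iii) covers.

*Step 2: lucky tests are few.* Fix arbitrary values for the messages sent earlier in these $w$ sessions. The session is then a deterministic algorithm with at most $E$ queries.

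Let $n_0=\lfloor m/(2w)\rfloor$, and specify the positions of the first $n_0$ lucky tests. There are at most $(E(2J+1))^{n_0}$ choices. Simulate the session by declaring exactly these tests lucky, without inspecting the others. If the specification is correct, the simulation agrees with the session up to the last specified test.

Each specified test concerns data that the simulation has not yet read. Given $v_j$, the entries of $v_l$ are independent with mean $(1-2\kappa)^2v_j$. By Hoeffding's inequality, the conditional probability that a specified test really is lucky is at most $2Je^{-\kappa^2d_0/648}$.

A union bound over sessions, message values and specifications shows that some session has $n_0$ lucky tests with probability at most

$$w\,2^{wbd}\Big(2JE(2J+1)\,e^{-\kappa^2d_0/648}\Big)^{n_0}=o(1),$$

provided $C_2$ is large.

Call a session, and its queries, *foreign to $l$* if its lane is not $l$. Outside the event above, rules (i) and (ii) disclose fewer than $2wn_0\le m$ keys of lane $l$ to foreign sessions. So every lane $l$ has a *sealed* barrier $t$, whose key neither rule discloses to any foreign session.

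*Step 3: a sealed barrier must be jumped.* Suppose a foreign query has $G>0$ and $c_l>m+1$. Let $t$ be sealed, and consider the first foreign query with $G>0$ and $c_l>t+3/7$.

Rule (iii) has not previously disclosed $u_{l,t}$ to a foreign session. If $c_l\le t+5/7$, this key is therefore tested and found unlucky. Then $\mu_l=M_l=1$ and $G=0$, a contradiction. So this first query has $c_l>t+5/7$. We call such a first query a *jump* over $(l,t)$.

*Step 4: one message cannot produce a jump.* Fix $(l,t)$. If some session has lane $l$, fix an arbitrary value for its message. Simulate the foreign sessions, answering every query with $c_l>t+3/7$ as though $G$ were identically zero.

At those queries $\eta=0$, so the simulation never reads $p_{l,t'}$ for $t'\ge t$. With the correct message value, it produces the true foreign queries up to and including the first one with $G>0$ and $c_l>t+3/7$.

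At a simulated query with $c_l>t+5/7$, some unread $p_{l,t'}$ has coefficient at least $1/(2J)$ in $\frac1J\sum_{l'}P_{l'}$. Condition on all other data. The inequality $Q<2$, which $G>0$ requires, confines this point to a Euclidean ball of radius $2\sqrt2Jr\sqrt{d_1}$.

A ball of radius $a\sqrt{d_1}$ in $\mathbb R^{d_1}$ has volume at most $(\sqrt{2\pi e}\,a)^{d_1}$. The probability is thus at most $(6Jr)^{d_1}=2^{-(b+2)d_1}$. Summing over barriers, queries and values of the one message, the probability of any jump is at most

$$Jm\,wE\;2^{bd-(b+2)d_1}=o(1),$$

because $(b+2)(1-\frac1{2b})\ge b+\frac12$. ∎

### 4.2 Proof of Theorem 2

**Features are found in order.** Initially all features are *unexposed*. At a query with $\Theta_qG>0$ in room $q$, expose the first unexposed clock feature of each lane with $c_l>m+1$. Then expose $e_q$ if $\theta>1$.

Suppose all features that were unexposed before a query have magnitude at most $1/2$ there. Then the answer does not change when the features still unexposed are replaced by the constant zero. Indeed, such a feature can enter (5) only through its factor $3+\phi$. Its effect there is switched off by a vanishing factor: $\Theta_qG$, $\zeta(c_l-m-1)$, $\zeta(\tau_{l,n-1}-1)$ or $\zeta(\theta-1)$.

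Consider the modified run that makes this replacement and halts if a feature has magnitude above $1/2$ at the moment it is exposed. In this run, an unexposed pattern is independent of the current query. By Hoeffding's inequality, its feature has magnitude above $1/2$ with probability at most $2e^{-d_0/(72R^2)}$.

A union bound shows that, with probability $1-o(1)$, the modified and true runs agree, and every feature has magnitude at most $1/2$ up to and including its exposure.

**Most rooms are slow.** The modified run reads no data of room $q$ until after $e_{q-1}$ is exposed. Call room $q$ *fast* if $e_q$ is exposed within the $w$ sessions that begin with the one exposing $e_{q-1}$. For $q=1$, use the first $w$ sessions.

Follow the modified run until $e_{q-1}$ is exposed, continue with the true oracles, and apply Lemma 5. When its conclusions hold, each clock is advanced by only one of these sessions. So at most $E$ of its features are exposed.

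Moreover, at a query with $G>0$, at most one lane contributes to $\theta$. Thus $\theta\le6(E+1)/(20E)<1$, and $e_q$ is not exposed. Each room is therefore fast with probability at most $1/32+o(1)$.

By Markov's inequality, fewer than $S/2$ rooms are fast with probability at least $15/16-o(1)$. Exits are exposed in order, so exposing $e_S$ then takes more than $wS/2$ sessions. If $T\le wS/2$, every query has $e_S\le1/2$. For regular data, Lemma 4 gives $\|\nabla f\|_1\ge1/200$ at all of them.

Now average over the protocol's randomness as well. For large $d$, there is a fixed regular instance on which this happens with probability at least $3/4$.

**Scaling.** Replace $f_i(x)$ by $af_i(x/\ell)$, with $a/\ell=400\varepsilon$. Choose $\ell$ so that the constants of Lemma 1 sum to $\bar L$. Then $a=O(\varepsilon^2/\bar L)$, condition A.4 is unchanged, and the gradient bound becomes $2\varepsilon$.

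The initial gap is $O(ES\varepsilon^2/\bar L)$. It is at most $D$ for $S=\lfloor K/(C_3E)\rfloor$, where $C_3$ is a large absolute constant. If the constant in the theorem is large enough, then $S\ge1$ and $T\le wK/(CE)$ implies $T\le wS/2$. ∎

## 5. Conclusion

For one-time clients with any fixed positive heterogeneity level, retaining the $O(K/E)$ message count of $E$ local steps in high dimension requires $(\frac12-o(1))\log_2E$ bits per coordinate. With small minibatch noise, rounding FedLion's integer update attains this precision.

Our bounds locate the threshold but do not match below it. There Algorithm 1 loses a factor $E/4^b$, while Theorem 2 shows only that a small power of this factor is unavoidable, up to factors depending on $b$ and $\alpha$. The exact exponent remains open.
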